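\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Global stability of incoherence and sharp coherence bounds for Lorentzian Kuramoto oscillators with positive and negative couplings and one time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pacs{05.45.Xt, 02.30.Ks}

\begin{abstract}
Linear stability analysis cannot tell whether delay-coupled oscillators lose their coherence from every initial state, or how coherent their unsteady motions can be. We study both questions for the noiseless Kuramoto model with positive and negative couplings, in the continuum limit, with Lorentzian frequencies and arbitrary initial densities. Suppose that the two couplings have the same delay, or that only the positive one is delayed. We prove, for all coupling strengths and delays, that no solution has a larger long-time mean-square order parameter than the most coherent uniformly rotating (locked) state, and that incoherence attracts every solution if and only if no locked state exists. This gives the exact boundary of global stability. For the Lorentzian model of Yeung and Strogatz, it coincides with the linear boundary whenever the Hopf bifurcation is supercritical. When only the negative coupling is delayed, the same conclusions hold under an explicit additional inequality. For two arbitrary delays we obtain a sufficient condition. The results extend, with the same constants, to networks of populations whose coupling matrix is symmetric, with unit row sums and spectrum in $[0,1]$.
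\end{abstract}
\maketitle

{\it Introduction.} Kuramoto's model~\cite{Kuramoto}, which grew out of Winfree's work on biological rhythms~\cite{Winfree}, describes how a large population of oscillators acquires a common rhythm. In many applications the signals take time to arrive, and some of them repel the phases instead of attracting them. Several collective states can then coexist, and the local stability of one of them no longer predicts the fate of the population.

Yeung and Strogatz~\cite{YS} found the linear stability boundaries of the model with one delay. For Lorentzian frequencies they observed both continuous and hysteretic transitions. Locked states were studied further in Refs.~\cite{Choi,MPS}, and Earl and Strogatz~\cite{ES} showed that the local criterion for synchrony of identical oscillators is shared by a large class of networks. Hong and Strogatz~\cite{HS} considered couplings of both signs without delay. Wu and Dhamala~\cite{WD} combined the two features, and computed the regions of locally stable coherence and incoherence for identical oscillators. For Lorentzian frequencies, Ott and Antonsen~\cite{OA1,OA2} reduced the dynamics to a delay equation for the order parameter, and M\'etivier and Gupta~\cite{MG} determined the direction of its Hopf bifurcation. Other rigorous work with delay treats the linearized kinetic equation~\cite{Shu}, or the locking of finitely many oscillators from restricted initial phases~\cite{CP}. Without delay, an energy method gives global decay of the order parameter up to the Lorentzian threshold~\cite{Dietert,DF}.

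These results leave open whether a delayed population can sustain a standing wave or an irregular rhythm where it has no locked state. They also leave open whether such a motion can be more coherent than all locked states. The first question matters when delayed feedback is used to suppress a pathological neuronal rhythm~\cite{RP}, since the feedback is switched on far from incoherence. Passing from local to global stability is hard even for real scalar delay equations: Wright's conjecture of 1955~\cite{Wright} was settled in 2018, with computer assistance~\cite{BJ}. The equation here is complex valued, and its local and global thresholds can differ.

In this work we answer both questions for the noiseless continuum model with Lorentzian frequencies, in both delay scenarios of Ref.~\cite{WD}. In each scenario the locked states determine the boundary of global stability and the largest possible mean-square coherence. A third scenario, with only the negative coupling delayed, is solved under an additional inequality. We use the multiplier of Popov's stability criterion~\cite{Popov}. The main new ingredient is a nonlinear Fourier inequality (Lemma 2) that loses nothing on rotating waves of finite amplitude.

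\medskip
{\it Methods and results.} We take the model of Ref.~\cite{WD} with sinusoidal coupling and distributed frequencies:
\begin{equation}
\dot\theta_i=\omega_i+\frac{k_1}{N_1}\sum_{j=1}^{N_1}\sin[\theta_j(t-\tau_1)-\theta_i(t)]
+\frac{k_2}{N_2}\sum_{j=N_1+1}^{N_1+N_2}\sin[\theta_j(t-\tau_2)-\theta_i(t)].
\end{equation}
Here $k_1\ge0\ge k_2$ and $\tau_1,\tau_2\ge0$. In each group the frequencies are Lorentzian, with center $\omega_0$ and half-width $\gamma>0$. We work in the continuum limit and in the frame rotating at $\omega_0$, so that $g(\omega)=\gamma/[\pi(\omega^2+\gamma^2)]$. The conditional phase densities $\rho_j(\theta,\omega,t)$ of the two groups obey
\begin{gather}
\partial_t\rho_j+\partial_\theta\big\{\rho_j[\omega+\im(He^{-i\theta})]\big\}=0,\label{kin}\\
H(t)=\sum_{j=1}^2k_je^{-i\omega_0\tau_j}Z_j(t-\tau_j),\qquad
Z_j(t)=\iint e^{i\theta}\rho_j\,g\,d\theta\,d\omega .\nonumber
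\end{gather}
The initial densities are arbitrary measurable probability densities, and they may differ between the groups. The histories of the $Z_j$ are arbitrary continuous functions with $|Z_j|\le1$ that match the densities at $t=0$. The usual contraction argument along characteristics gives a unique solution for $t\ge0$, with $H$ bounded and continuous. We call incoherence {\it globally attracting} if, for every solution, both phase distributions $\int\rho_jg\,d\omega$ converge weakly to $1/2\pi$.

Define
\begin{equation}
G(\nu)=\sum_{j=1}^2k_je^{-i(\omega_0+\nu)\tau_j}.
\end{equation}
A {\it locked state} is a wave $Z_1=Z_2=re^{i\nu t}$ with $0<r<1$ that satisfies the self-consistency condition for partial locking~\cite{OA1},
\begin{equation}\label{lock}
G(\nu)=\frac{2\gamma}{1-r^2}+\frac{2i\nu}{1+r^2}.
\end{equation}
We check below that each such wave is the order parameter of a solution. Let $r_*$ be the largest amplitude $r$ of a locked state, which exists by compactness. Put $r_*=0$ if there is no locked state.

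There are three scenarios with one delay $\tau>0$. In each of them $G(\nu)=p+qe^{-i(\omega_0+\nu)\tau}$:
\begin{center}
\begin{tabular}{lll}
(i) & $\tau_1=\tau_2=\tau$, & $p=0$, $q=k_1+k_2$;\\
(ii) & $\tau_1=\tau$, $\tau_2=0$,\quad & $p=k_2$, $q=k_1$;\\
(iii) & $\tau_1=0$, $\tau_2=\tau$, & $p=k_1$, $q=k_2$.
\end{tabular}
\end{center}
The first two are those of Ref.~\cite{WD}, and (i) contains the noiseless Lorentzian model of Ref.~\cite{YS}. The third corresponds to delayed feedback control~\cite{RP}.

\medskip
{\bf Theorem 1.} {\it Consider scenario (i), (ii) or (iii), and assume that
\begin{equation}\label{hyp}
p(1-r_*^2)\le2\gamma\qquad\text{or}\qquad p+q\cos\omega_0\tau\le\gamma .
\end{equation}
This assumption always holds in (i) and (ii).

(A) Every solution satisfies, for $j=1,2$,
\begin{equation}\label{main}
\limsup_{T\to\infty}\frac1T\int_0^T|Z_j|^2\big(|Z_j|^2-r_*^2\big)dt\le0,
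\qquad
\limsup_{T\to\infty}\frac1T\int_0^T|Z_j|^2dt\le r_*^2 ,
\end{equation}
and both bounds are attained.

(B) Incoherence is globally attracting if and only if there is no locked state.

If (\ref{hyp}) fails, the inequalities (\ref{main}) hold with $1-2\gamma/p$ in place of $r_*^2$.}

\medskip
The second inequality in (\ref{main}) follows from the first by the Cauchy--Schwarz inequality. The first also shows that if the time average of $|Z_j|^2$ tends to $r_*^2$, then that of $(|Z_j|^2-r_*^2)^2$ tends to zero. A periodic modulation of $|Z_j|$, for example, makes the second inequality strict.

We deduce Theorem 1 from a criterion that allows any two delays.

\medskip
{\bf Theorem 2.} {\it Let $\tau_1,\tau_2\ge0$. Suppose that $a>0$, $b\ge0$ and $0\le R<1$ satisfy $\delta:=a\gamma-b^2\ge0$ and
\begin{equation}\label{freq}
\nu\im G(\nu)+a\re G(\nu)\le(|\nu|+b)^2+\frac{2\delta}{1-R^2}\qquad\text{for all real }\nu .
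\end{equation}

(A) If $\delta>0$, every solution satisfies (\ref{main}) with $R$ in place of $r_*$.

(B) If $R=0$ and $\delta>0$, incoherence is globally attracting. In scenarios (i)--(iii) this also holds for $R=0$ and $\delta=0$, provided that there is no locked state.}

\medskip
The argument has four parts. In (a) we derive an integral inequality that holds along every solution. In (b) we use it to bound the coherence. In (c) we prove global stability of incoherence and compute its boundary in each scenario. Part (d) treats networks.

\medskip
{\it (a) An integral inequality for all solutions.} We first reduce (\ref{kin}) to the Ott--Antonsen equation. Attraction to this reduction is known under regularity assumptions on the data~\cite{OA2,DF,EM}. We include a proof that covers all densities.

\medskip
{\bf Lemma 1.} {\it Given a solution of (\ref{kin}), let $z$ solve
\begin{equation}\label{oa}
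\dot z=-\gamma z+\tfrac12(H-\bar Hz^2)
\end{equation}
with $z(0)=0$. Then $\iint e^{in\theta}\rho_jg\,d\theta\,d\omega-z(t)^n\to0$ as $t\to\infty$, for all $n\ge1$ and $j=1,2$.}

{\it Proof.} For $\im\omega\ge0$ and $|\xi|\le1$, let $M_t(\omega,\xi)$ solve
\[
\dot M=i\omega M+\tfrac12(H-\bar HM^2),\qquad M_0=\xi .
\]
For real $\omega$ and $|\xi|=1$ this is the characteristic equation of (\ref{kin}), written for $e^{i\theta}$. In general,
\[
\frac{d}{dt}(1-|M|^2)=2|M|^2\im\omega-(1-|M|^2)\re(\bar HM).
\]
Hence $1-|M_t|^2\ge(1-|\xi|^2)\exp[-\int_0^t\re(\bar HM)]$. It follows that $|M_t|\le1$ and, for $|\xi|<1$,
\[
|\partial_\xi M_t|=\exp\Big[-t\im\omega-\int_0^t\re(\bar HM)\Big]\le\frac{e^{-t\im\omega}}{1-|\xi|^2}.
\]
The functions $f_t=M_t(\omega,\xi)^n-M_t(\omega,0)^n$ are therefore bounded by 2, and they tend to zero at each point with $\im\omega>0$ and $|\xi|<1$. They are holomorphic there and continuous up to the boundary.

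By the Poisson formula, the integral of $f_t(\omega,e^{i\theta})$ against any product of a half-plane and a disc Poisson kernel tends to zero. These products span a dense subspace of $L^1(d\omega\,d\theta)$, because a bounded function with zero Poisson integral vanishes. So the integral of $f_t$ against $\rho_j(\theta,\omega,0)g(\omega)$ also tends to zero. Finally, $g$ is the Poisson kernel at $i\gamma$, which gives $\int M_t(\omega,0)^ng\,d\omega=M_t(i\gamma,0)^n=z(t)^n$. \done

\medskip
If both initial densities are the disc Poisson kernel at the point $r$, the same formula gives $Z_j(t)=M_t(i\gamma,r)$ exactly. Condition (\ref{lock}) says that $z=re^{i\nu t}$ solves (\ref{oa}) with $H=G(\nu)z$. Thus every locked state is realized by a solution with smooth initial densities.

Write $\cG y(t)=\sum_jk_je^{-i\omega_0\tau_j}y(t-\tau_j)$. This operator multiplies the Fourier transform $\hat y(\nu)=(2\pi)^{-1/2}\int ye^{-i\nu t}dt$ by $G(\nu)$. By Lemma 1,
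\begin{equation}\label{err}
H=\cG z+E,\qquad E(t)\to0 .
\end{equation}
Put $u=|z|^2$. Equation (\ref{oa}) gives
\begin{equation}\label{udot}
\dot u=-2\gamma u+(1-u)\re(\bar Hz).
\end{equation}
Since $H$ is bounded, $u\le u_0$ for some constant $u_0<1$, and $\dot z$ is bounded.

With $w=\dot z+\gamma z$, equation (\ref{oa}) can be solved for the field: $H=2(w+z^2\bar w)/(1-u^2)$. Using this, (\ref{udot}) and $\re[(\bar z\dot z)^2]=\dot u^2/2-u|\dot z|^2$, we obtain
\begin{equation}\label{bal}
\re[\bar H(\dot z+az)]=\frac{2|\dot z|^2}{1+u}+\frac{\dot u^2}{1-u^2}+\frac{2a\gamma u}{1-u}+(a+\gamma)\frac{\dot u}{1-u}.
\end{equation}
The last term is a total derivative. The next lemma bounds the others from below by a quadratic form.

\medskip
{\bf Lemma 2.} {\it Let $b\ge0$. Let $y:\mathbb R\to\mathbb C$ be $C^1$ with compact support, and suppose that $u=|y|^2<1$. Then}
\begin{equation}\label{key}
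\int(|\nu|+b)^2|\hat y|^2d\nu+\int\dot u^2dt\le
\int\Big[\frac{2|\dot y|^2}{1+u}+\frac{\dot u^2}{1-u^2}+\frac{2b^2u}{1-u}\Big]dt .
\end{equation}

{\it Proof.} The case $b=0$ follows from Plancherel's theorem. For $b>0$ we use the classical bound of $\int|\nu||\hat y|^2d\nu$ by the Dirichlet energy of an extension to a half-plane (see, e.g., Ref.~\cite{CS}). We let the decay rate of the extension depend on the local amplitude:
\[
U(t,v)=y(t)e^{-b\mu(t)v},\qquad \mu=\frac{1+u}{1-u},\qquad v\ge0 .
\]
Taking the Fourier transform in $t$, we have
\[
|\nu||\hat y|^2=-|\nu|\int_0^\infty\partial_v|\hat U|^2dv\le\int_0^\infty\big(|\partial_v\hat U|^2+\nu^2|\hat U|^2\big)dv .
\]
Hence $\int|\nu||\hat y|^2d\nu\le\iint|\nabla U|^2dv\,dt$. Now
\[
|\nabla U|^2=\big(b^2\mu^2u+|\dot y|^2-bv\dot\mu\dot u+b^2v^2\dot\mu^2u\big)e^{-2b\mu v}.
\]
Integrating in $v$ and using $\dot\mu=2\dot u/(1-u)^2$, we find
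\begin{align*}
2b\int_0^\infty|\nabla U|^2dv&=b^2\mu u+\frac{|\dot y|^2}{\mu}-\frac{\dot\mu\dot u}{2\mu^2}+\frac{u\dot\mu^2}{2\mu^3}\\
&=b^2\mu u+\frac{|\dot y|^2}{\mu}+\frac{\dot u^2}{1-u^2}-\frac{2\dot u^2}{(1-u)(1+u)^3}.
\end{align*}
Add $|\dot y|^2+b^2u$ and integrate in $t$. Since $1+1/\mu=2/(1+u)$, $1+\mu=2/(1-u)$ and $(1-u)(1+u)^3\le27/16<2$, this gives (\ref{key}). \done

\medskip
For a wave $re^{i\nu t}$ with $|\nu|=b\mu$, the function $U$ is the harmonic extension, and the estimate loses nothing per unit time. This is why the final bounds are sharp.

Assume now the hypotheses of Theorem 2. For a function $y$ with $u=|y|^2$, set
\[
Q[y]=\frac{2|\dot y|^2}{1+u}+\frac{\dot u^2}{1-u^2}+\frac{2b^2u}{1-u}-\dot u^2+\frac{2\delta u}{1-R^2}-\re\big[\overline{\cG y}\,(\dot y+ay)\big].
\]
For $y$ as in Lemma 2, Plancherel's theorem gives
\[
\int\re\big[\overline{\cG y}\,(\dot y+ay)\big]dt=\int(\nu\im G+a\re G)|\hat y|^2d\nu .
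\]
So (\ref{freq}) and (\ref{key}) imply $\int Q[y]\,dt\ge0$. Along the solution, (\ref{err}) and (\ref{bal}) give
\begin{equation}\label{Qz}
Q[z]=-\dot u^2-\frac{2\delta u(u-R^2)}{(1-u)(1-R^2)}+(a+\gamma)\frac{d}{dt}\ln(1-u)+\re[\bar E(\dot z+az)].
\end{equation}

Let $\ell=1+\max_j\tau_j$, and let $\epsilon(t)$ be the maximum of $|z|^2+|\dot z|^2$ on $[t-\ell,t+\ell]$. Given $\ell\le t_0<t_1$, take $y=\chi z$. Here $\chi$ is a $C^1$ cutoff with $0\le\chi\le1$ and $|\dot\chi|\le2$, equal to 1 on $[t_0,t_1]$ and to 0 outside $[t_0-1,t_1+1]$. The difference $Q[y]-\mathbf 1_{[t_0,t_1]}Q[z]$ vanishes except within distance $\ell$ of $t_0$ or $t_1$. There it is bounded by a constant times $\epsilon(t_0)+\epsilon(t_1)$.

We also have $|\ln(1-u)|\le u/(1-u_0)$ and $(u-R^2)/(1-u)\ge(u-R^2)/(1-R^2)$. Integrating (\ref{Qz}) therefore yields
\begin{equation}\label{win}
\int_{t_0}^{t_1}\Big[\dot u^2+\frac{2\delta\,u(u-R^2)}{(1-R^2)^2}\Big]dt\le C\Big[\epsilon(t_0)+\epsilon(t_1)+\int_{t_0}^{t_1}|E|\,dt\Big],
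\end{equation}
with $C$ independent of $t_0$ and $t_1$.

Call a function $\zeta$ on $\mathbb R$ an {\it entire solution} if $|\zeta|^2\le u_0$ and $\zeta$ solves (\ref{oa}) with $H=\cG\zeta$. The same derivation gives (\ref{win}) for entire solutions, with $E=0$ and any real $t_0<t_1$.

\medskip
{\it (b) Global analysis of coherent states.} Divide (\ref{win}) by $t_1$ and let $t_1\to\infty$. The right side tends to zero, and $Z_j-z\to0$ by Lemma 1. This proves Theorem 2(A).

For Theorem 1 we must satisfy (\ref{freq}) with $R$ as small as $r_*$. Write
\begin{equation}
qe^{-i\omega_0\tau}=\kappa e^{\pm i\beta},\qquad\kappa=|q|,\qquad0\le\beta\le\pi,
\end{equation}
with $\beta=0$ if $q=0$. Replacing $G(\nu)$ by $\overline{G(-\nu)}$ changes neither (\ref{freq}) nor the amplitudes of the locked states, so we may take the upper sign. In this part we measure time in units of $\tau$. Then
\[
G(\nu)=p+\kappa e^{i(\beta-\nu)} .
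\]

{\bf Lemma 3.} {\it Let $0<\phi<\beta\le\pi$, and put
\begin{equation}\label{defs}
s=\beta-\phi,\qquad m=\frac{s}{\sin\phi},\qquad a=1+m\cos\phi,\qquad\eta=\frac{am(\cos\phi-\cos\beta)}{s^2}.
\end{equation}
Then $a>0$, and $\eta>1/2$ if $\phi\le\pi/2$. If $0\le\sigma\le\min(\eta,1/2)$, then for all real $\nu$}
\[
F(\nu):=\nu^2-\sigma(|\nu|-s)^2-m\nu\sin(\beta-\nu)-am[\cos(\beta-\nu)-\cos\phi]\ge0 .
\]

{\it Proof.} If $\phi>\pi/2$, then $s\le\pi-\phi<\tan(\pi-\phi)$, so $a>0$. If $\phi\le\pi/2$, then $a\ge1$. Concavity of the sine gives $\cos\phi-\cos\beta>(s/2)\sin\phi$, so $\eta>1/2$ in this case.

Let $\psi\in[0,\pi]$ be the distance from $\beta-\nu$ to $2\pi\mathbb Z$. Then $\psi\ge\beta-|\nu|$.

{\it Step 1: $0\le\nu\le\beta$.} Here $\psi=\beta-\nu$. We have $F(0)=(\eta-\sigma)s^2\ge0$, $F(s)=F'(s)=0$, and
\[
F''=2(1-\sigma)+m[(2+a)\cos\psi+\nu\sin\psi],\qquad F'''=m[(3+a)\sin\psi-\nu\cos\psi].
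\]
Thus $F''>0$ when $\psi\le\pi/2$, and $F'''>0$ when $\pi/2<\psi<\pi$. So there is $\nu_1\in[0,\beta)$ such that $F''<0$ on $(0,\nu_1)$ and $F''>0$ on $(\nu_1,\beta)$. If $s\le\nu_1$, strict concavity would give $F(0)<0$. Hence $s>\nu_1$, and convexity gives $F\ge0$ on $[\nu_1,\beta]$. Concavity then gives $F\ge0$ on $[0,\nu_1]$.

{\it Step 2: the remaining $\nu$, when $\phi\le\pi/2$.} With $d=m(\cos\psi-\cos\phi)$, expansion shows that
\[
2F=[\nu-m\sin(\beta-\nu)]^2+d^2+(1-2\sigma)(|\nu|-s)^2+2[s(|\nu|-s)-d].
\]
Let $|\nu|\ge s$. If $\psi\ge\phi$, then $d\le0$. If $\psi<\phi$, then $d\le m(\phi-\psi)\sin\phi\le s(|\nu|-s)$. In both cases $F\ge0$.

The range $-s<\nu<0$ follows from Step 1, because for $0<v<s$
\[
F(-v)-F(v)=2m\sin\beta\,(v\cos v+a\sin v)\ge0 .
\]
Indeed $v<\pi-\phi$, so $-v\cot v\le v\cot\phi\le s\cot\phi<a$.

{\it Step 3: the remaining $\nu$, when $\phi>\pi/2$.} Now $s\le\pi-\phi<\pi/2$, so $m\le s/\sin s\le\min(2,1+s)$. Let $\nu\notin[0,\beta]$, and put $\nu_0=\max(\beta-\psi,0)\le|\nu|$. Then $\cos(\beta-\nu_0)\ge\cos\psi$ and $\nu_0\sin(\beta-\nu_0)=\nu_0\sin\psi$. Hence
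\begin{equation}\label{comp}
F(\nu)-F(\nu_0)\ge(|\nu|-\nu_0)\big[(1-\sigma)(|\nu|+\nu_0)+2\sigma s\big]-m\nu\sin(\beta-\nu)+m\nu_0\sin\psi .
\end{equation}
The right side is nonnegative if $\nu\sin(\beta-\nu)\le0$.

Otherwise $\nu\sin(\beta-\nu)=|\nu|\sin\psi$, and $\beta-\nu=\pm(2\pi n-\psi)$ for an integer $n\ge1$. Thus $|\nu|\ge2\pi-\beta-\psi$, and $|\nu|+\nu_0\ge2(\pi-\psi)\ge2\sin\psi$. The square bracket in (\ref{comp}) is then at least $[2(1-\sigma)+2\sigma s]\sin\psi$. The coefficient of $\sin\psi$ lies between $2$ and $1+s$, so it is at least $m$, and the right side is again nonnegative. Step 1 gives $F(\nu_0)\ge0$, which completes the proof. \done

\medskip
{\bf Lemma 4.} {\it Let $r_*\le R<1$ and $X_0=p+\kappa\cos\beta$. Suppose that $p(1-R^2)\le2\gamma$ or $X_0\le\gamma$. Then (\ref{freq}) holds for some $a>0$ and $b\ge0$ with $\delta\ge0$. If $R>r_*$, one can take $\delta>0$.}

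{\it Proof.} Put $x_*=2/(1-r_*^2)$ and $x_1=2/(1-R^2)$, so that $2\le x_*\le x_1$. The hypothesis is that $p\le\gamma x_1$ or $X_0\le\gamma$. We must show that
\[
\Lambda:=\max_\nu\big[\nu\im G+a\re G-(|\nu|+b)^2\big]\le\delta x_1 .
\]

{\it The case $\beta=0$.} Take $b=0$ and $a=1+\kappa$, so that $\delta>0$. Since $-\kappa\nu\sin\nu-\nu^2\le\frac14\kappa^2\sin^2\nu\le\frac12\kappa^2(1-\cos\nu)$, we have $\Lambda=a(p+\kappa)$. Also $p+\kappa\le\gamma x_*$, since otherwise $\nu=0$ would solve (\ref{lock}) with $r>r_*$. So $\Lambda\le\delta x_1$.

{\it The case $\beta=\pi$, $0<\kappa\le1$.} Take $a=2b$. From $\nu\sin\nu\le\nu^2$ and $1-\cos\nu\le|\nu|$ we get $\Lambda\le aX_0-b^2$. Either hypothesis gives $X_0<\gamma x_1$. For small $b>0$, both $\delta=b(2\gamma-b)$ and $\delta x_1-\Lambda\ge2b(\gamma x_1-X_0)-b^2(x_1-1)$ are positive.

{\it All other cases.} For $x\ge x_1$ put $m=\kappa(1-1/x)$. Let $I=[x_1,\infty)$ if $\beta<\pi$, and $I=\{x\ge x_1:m>1\}$ if $\beta=\pi$. This is an interval that is unbounded above. For $x\in I$, concavity shows that
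\[
\phi+m\sin\phi=\beta
\]
has a unique root $\phi\in(0,\beta)$, which depends continuously on $x$. Define $s,a,\eta$ by (\ref{defs}), and set
\[
b=\frac{s}{x-1},\qquad X=p+\kappa\cos\phi .
\]
Then $G(s)=X+isx/(x-1)$. If $X=\gamma x$ and $x>2$, this is (\ref{lock}) with $r^2=1-2/x$. Since $X$ is bounded and continuous, the definition of $r_*$ implies that
\begin{equation}\label{sub}
X\le\gamma x\ \text{ on }I,\quad\text{with strict inequality for }x>x_* .
\end{equation}

If $\eta\ge1/x$, apply Lemma 3 with $\sigma=1/x$ and multiply by $x/(x-1)=\kappa/m$. The result is $\nu\im G+a(\re G-X)\le(|\nu|+b)^2-b^2x$, that is,
\begin{equation}\label{Lam}
\Lambda\le aX-b^2x=a(X-\gamma x)+\delta x .
\end{equation}

As $x\to\infty$, $a$ and $\eta$ have positive limits and $b\to0$. So $\delta\ge0$ and $\eta\ge1/x$ both hold for large $x$. If $I$ does not contain its left endpoint, then $\beta=\pi$, and on approaching that endpoint $m\to1$, $\phi\to\pi$ and $\eta\le am/2\to0$. There is therefore a smallest $x\in I$ at which both inequalities hold. At this point $x=x_1$, or $\delta=0$, or $\eta=1/x$.

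If $x=x_1$ or $\delta=0$, then (\ref{sub}) and (\ref{Lam}) give $\Lambda\le\delta x_1$.

If $\eta=1/x$, then $\phi>\pi/2$ by Lemma 3, so $X<p$. When $p\le\gamma x_1$, (\ref{Lam}) gives $\Lambda\le a\gamma x_1-b^2x_1=\delta x_1$. When $X_0\le\gamma$, we use that $\eta=1/x$ is equivalent to $a(X-X_0)=b^2(x-1)$. Then (\ref{Lam}) gives $\Lambda\le aX_0-b^2\le\delta\le\delta x_1$.

Finally, if $R>r_*$ and $\delta=0$, then $\Lambda<0$ by (\ref{sub}) and (\ref{Lam}). A small increase of $a$ keeps $\Lambda<0$ and makes $\delta>0$. \done

\medskip
Note that $X_0=p+q\cos\omega_0\tau$. Under (\ref{hyp}), Lemma 4 and Theorem 2(A) apply to every $R>r_*$. Letting $R\downarrow r_*$ proves (\ref{main}). Equality holds for the most coherent locked state, or for the uniform state if $r_*=0$. This proves Theorem 1(A).

If (\ref{hyp}) fails, then $1-2\gamma/p>r_*^2$. Letting $R^2\downarrow1-2\gamma/p$ proves the last assertion of Theorem 1.

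\medskip
{\it (c) Global analysis of the incoherent state.} We now prove Theorem 2(B). The main step is to show that every entire solution $\zeta$ vanishes. With $u=|\zeta|^2$ and $R=0$, inequality (\ref{win}) gives
\[
\int_{-\infty}^\infty(\dot u^2+2\delta u^2)\,dt<\infty .
\]
Let $t_n\to+\infty$ or $t_n\to-\infty$. By the Arzel\`a--Ascoli theorem and (\ref{oa}), a subsequence of $\zeta(t_n+\cdot)$ converges in $C^1$ on bounded intervals to an entire solution $\zeta_\infty$. Since the integral is finite, $\zeta_\infty$ has a constant modulus $r$, and $r=0$ if $\delta>0$.

Suppose instead that $\delta=0$, that we are in one of the scenarios (i)--(iii), and that $r>0$. Write $\zeta_\infty=re^{i\vartheta(t)}$. Then (\ref{oa}) gives
\[
\frac{\cG\zeta_\infty}{\zeta_\infty}=\frac{2\gamma}{1-r^2}+\frac{2i\dot\vartheta}{1+r^2}.
\]
The left side lies on the circle with center $p$ and radius $|q|$. So $\dot\vartheta^2$ is constant, and by continuity $\dot\vartheta$ is constant. Thus $\zeta_\infty$ is a locked state, contrary to the hypothesis.

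In both cases every limit $\zeta_\infty$ is zero. Hence $\zeta$ and $\dot\zeta$ tend to zero as $t\to\pm\infty$. Letting $t_0\to-\infty$ and $t_1\to\infty$ in (\ref{win}) now gives $\int\dot u^2dt=0$, so $\zeta\equiv0$.

Return to an arbitrary solution of (\ref{kin}). By (\ref{err}), every sequence of translates $z(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence that converges locally uniformly to an entire solution. Therefore $z(t)\to0$. By Lemma 1, all nonconstant Fourier modes of both phase distributions tend to zero. This proves Theorem 2(B).

If there is no locked state and (\ref{hyp}) holds, Lemma 4 supplies (\ref{freq}) with $R=0$, so incoherence is globally attracting. Conversely, a locked state gives a solution that does not decay. This proves Theorem 1(B).

\medskip
We next make the boundary explicit, restoring $\tau$ and assuming $\kappa>0$. For $0\le\phi\le\pi$ let
\[
X(\phi)=p+\kappa\cos\phi,\qquad\Psi(\phi)=\phi+\kappa\tau\Big[1-\frac{\gamma}{X(\phi)}\Big]\sin\phi .
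\]
Substitute $G=p+\kappa e^{\pm i\phi}$ in (\ref{lock}). The locked states then correspond to the angles with $X(\phi)>2\gamma$ and $\pm\Psi(\phi)\equiv\beta$ modulo $2\pi$. Any such angle has $\Psi(\phi)\ge\beta$. Conversely, if $X(\phi)>2\gamma$ and $\Psi(\phi)\ge\beta$, then $\Psi=\beta$ somewhere in $[0,\phi]$, and $X>2\gamma$ there. So under (\ref{hyp}), {\it incoherence is globally attracting if and only if}
\begin{equation}\label{crit}
\Psi(\phi)<\beta\quad\text{for every }\phi\in[0,\pi]\text{ with }X(\phi)>2\gamma .
\end{equation}

{\it Scenario (i).} Let $K=k_1+k_2$. Then $\beta$ is the distance from $\omega_0\tau$ to the even multiples of $\pi$ if $K>0$, and to the odd multiples if $K<0$. For $\beta=0$, condition (\ref{crit}) is $|K|\le2\gamma$.

For $\beta>0$, let $\phi_c\in(0,\pi/2)$ solve $\phi_c+\gamma\tau\tan\phi_c=\beta$. The linear threshold of Ref.~\cite{YS} is $K_c=2\gamma/\cos\phi_c$. Condition (\ref{crit}) fails exactly when some $\phi\in(0,\pi/2)$ satisfies both $|K|>2\gamma/\cos\phi$ and
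\[
|K|\ge f(\phi):=\frac{\gamma}{\cos\phi}+\frac{\beta-\phi}{\tau\sin\phi}.
\]
We have $f(\phi)\ge2\gamma/\cos\phi$ exactly when $\phi\le\phi_c$, and $f(\phi_c)=K_c$. Therefore incoherence is globally attracting for $|K|<K_g$, and is not for $|K|>K_g$, where
\begin{equation}\label{Kg}
K_g=\min_{0<\phi\le\phi_c}\Big[\frac{\gamma}{\cos\phi}+\frac{\beta-\phi}{\tau\sin\phi}\Big].
\end{equation}

The function $f$ is strictly convex on $(0,\phi_c]$, since its second term is a product of positive, decreasing, convex functions. Moreover, $\tau f'(\phi_c)\sin\phi_c=\gamma\tau\tan^2\phi_c-1-\gamma\tau$. Hence
\begin{equation}
K_g=K_c\quad\Longleftrightarrow\quad K_c^2\le8\gamma^2+4\gamma/\tau .
\end{equation}
The cubic Hopf coefficient of Ref.~\cite{MG} has real part $-\re\{(\gamma-i\nu)/[1+\tau(\gamma+i\nu)]\}$, with $|\nu|=\gamma\tan\phi_c$. It is nonpositive under the same condition. The analogue of Wright's conjecture thus holds for this model exactly when the cubic term does not rule it out.

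The examples of Ref.~\cite{YS} have $\omega_0=3$, $\gamma=0.1$ and $K>0$. For $\tau=2$ we get $K_g=K_c\approx0.206$. For $\tau=1$ we get $K_g\approx2.14$ and $K_c\approx3.00$, whereas a direct energy estimate from (\ref{udot}) reaches only $2\gamma=0.2$.

{\it Scenario (ii).} Write $k_1=k$ and $k_2=-ck$, as in Ref.~\cite{WD}. For $c\ge1$, condition (\ref{crit}) holds at every delay. For $0<c<1$, setting $\gamma=0$ in (\ref{crit}) gives
\[
\arccos c+k\tau\sqrt{1-c^2}\le\beta .
\]
Up to its boundary, this is the region in which Wu and Dhamala find no stable synchronized state of identical oscillators. By (\ref{crit}), it is exactly the region in which incoherence is globally attracting for every $\gamma>0$. The same holds in scenario (i) for their region $\pi/2+|K|\tau\le\beta$.

{\it Scenario (iii).} If $X_0>2\gamma$, then (\ref{crit}) fails at $\phi=\beta$, and a locked state exists. Together with Theorem 1, this shows that (\ref{crit}) is the exact global domain of feedback control, except possibly in the strip
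\begin{equation}\label{strip}
k_1>2\gamma,\qquad\gamma<k_1+k_2\cos\omega_0\tau\le2\gamma .
\end{equation}

\medskip
{\it (d) Networks of populations.} Place a copy of the two-group population at each of $L$ sites. Let the field at site $l$ be
\[
H_l(t)=\sum_{l'=1}^LW_{ll'}\sum_{j=1}^2k_je^{-i\omega_0\tau_j}Z_{j,l'}(t-\tau_j).
\]

{\bf Theorem 3.} {\it Let $W$ be real and symmetric, with unit row sums and eigenvalues in $[0,1]$. Then Theorems 1 and 2 hold for the network, with the integrands in (\ref{main}) averaged over the sites. The locked states and $r_*$ in those statements are still those of the single population.}

{\it Proof.} A locked state copied to all sites is a solution, because the row sums are 1. Lemma 1 applies at each site. It gives a vector $z$ with $H=W\cG z+E$ and $E\to0$.

The right side of (\ref{freq}) is at least $b^2+\delta=a\gamma$. So for each eigenvalue $\lambda$ of $W$,
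\[
\lambda(\nu\im G+a\re G)\le(|\nu|+b)^2+\frac{2\delta}{1-R^2}-(1-\lambda)a\gamma .
\]
Apply Lemma 2 and (\ref{bal}) at each site, and Plancherel's theorem in an orthonormal eigenbasis of $W$. This gives (\ref{win}) summed over the sites, with the additional nonnegative term $a\gamma\,z^\dagger(\mathbb I-W)z$ in the integrand on the left. The coherence bounds follow as in (b).

In (c), the additional term forces $W\zeta_\infty=\zeta_\infty$. Each component of $\zeta_\infty$ then solves the single-population equation and has constant modulus. The rest of the argument is unchanged. \done

\medskip
This is a global counterpart of the topology-independent local criterion of Ref.~\cite{ES}. It covers, for example, rings with a normalized nonnegative kernel whose Fourier coefficients are nonnegative. When (\ref{hyp}) and (\ref{crit}) hold, such a ring supports no chimera, twisted or turbulent pattern.

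The spectral assumption cannot simply be dropped. If two sites are coupled only to each other, their antiphase solutions are governed by $-G$, which in general has a different threshold.

\medskip
{\it Conclusions and discussion.} For Lorentzian populations with equal delays, or with only the positive coupling delayed, the self-consistency equation (\ref{lock}) settles two global questions. Its largest amplitude is the sharp bound on the long-time root-mean-square order parameter of all solutions. If it has no root, every initial density becomes incoherent. In particular, no collective motion of any kind survives below the lowest coupling at which a locked state exists.

Wu and Dhamala~\cite{WD} suggested that delay in the negative coupling facilitates synchronization. Theorem 1 says how far this can go in scenario (iii), for all parameters. When $k_1>2\gamma$, the positive coupling alone gives the mean-square coherence $1-2\gamma/k_1$. Delayed inhibition can exceed this value only if it does so in a locked state, and the most coherent locked state is then optimal.

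Several questions remain open. We have not decided whether (\ref{crit}) is sufficient inside the strip (\ref{strip}). For two different positive delays, Theorem 2 is only a sufficient condition. When locked states exist, we bound time averages and do not prove convergence to one of them. Finally, the proofs use the Lorentzian distribution, the absence of noise and the continuum limit. It would be interesting to know whether locked states remain extremal for other unimodal frequency distributions.

\end{document}
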